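# Contested labels with many criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rehsmann, Roussillon and Schweinzer (2025) let two firms buy the precision of the label that ranks their products. I let the firms also buy weight, at the same quadratic cost, for $d$ criteria that are independent of quality. Products are ranked by a linear score with symmetric unimodal noise, and consumers see only the ranks and the weight on quality. In every pure equilibrium, whatever the noise, the cost level and the off-path beliefs, the better product is ranked first with probability at most $1/2+(5/3+o(1))/\sqrt d$. The largest expected quality gap between the ranks in such equilibria is $(10\sqrt2/3+o(1))\sigma/\sqrt d$, where $\sigma^2$ is the variance of quality. Under the beliefs of the original paper its constant-precision law survives, and the sharp constant is smaller. For fixed normal or logistic noise and fixed market parameters, a bound of order $1/\sqrt d$ also holds when firms randomize over the irrelevant weights. That order is attained if the noise is small. Randomized precision is not covered.

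**JEL:** C72, D82, L15. **Keywords:** Labeling, Credence goods, Contests, Composite rankings.

## 1 Introduction

Rankings are often shaped by those who are ranked. Rehsmann, Roussillon and Schweinzer (2025), henceforth RRS, model this as a contest in which two sellers of a credence good jointly determine one number, the precision of a label. With quadratic costs, equilibrium precision does not depend on the realized qualities, and it rises as information becomes cheaper. RRS conclude that such markets generally supply consumers with useful information.

Their leading examples involve more than one number. Departments argue over which indicators enter a league table, and food producers lobby over the criteria of the Eco-score. A contestant who trails on the criterion that matters can usually find others on which it leads. This paper asks how accurate the label can be once these other criteria are part of the game. I add $d$ irrelevant criteria to the model and obtain four results.

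*First*, in every pure equilibrium the label beats a coin toss by at most order $1/\sqrt d$. The bound is uniform over noise distributions, costs, consumer heterogeneity and off-path beliefs. I determine the best constant for the quality gap that the label reveals (Proposition 1).

*Second*, under the beliefs used by RRS, precision in a pure equilibrium is exactly what their formula prescribes. But such an equilibrium exists only if this precision is low, and the threshold is asymptotically sharp (Proposition 2).

*Third*, one might suspect that these bounds only mark where pure equilibria cease to exist. For a class of noise distributions that includes the normal and the logistic, and at fixed primitives, the order $1/\sqrt d$ persists when firms randomize over the irrelevant weights. It is attained if the noise is small (Proposition 3).

*Fourth*, publishing all weights leaves a bound of the same order on pure equilibria if the noise has a continuous density and consumers keep their prior. It removes the bound if they disregard any ranking that uses an irrelevant criterion (Proposition 4).

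In the pure equilibria of Proposition 1 the two firms' lobbying cancels exactly, so an audit would find zero weight on every irrelevant criterion. The label is inaccurate because these criteria could be used. A small change in their weights moves the score about $\sqrt d$ times as much as the same change in the weight on quality.

### Related literature

That a pure tournament equilibrium needs enough noise relative to the prize spread has been known since Lazear and Rosen (1981) and Nalebuff and Stiglitz (1983). So have the equality of the two efforts and the deviation to zero effort, both of which I use. Here the prizes and the precision are endogenous, which makes the prize and the cost level drop out of the bounds for pure equilibria.

Che and Gale (2000) and Ewerhart (2021) solve particular difference-form contests in mixed strategies. Kirkegaard (2012) and Siegel (2014) study head starts in all-pay auctions. Lemma 4 below estimates the effect of a head start without solving for the equilibrium. It combines a standard imitation argument with an identity of the kind used in Stein's method (see Arras and Houdré, 2019).

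In Frankel and Kartik (2019), Ball (2025) and Haupt et al. (2026), agents act on their measured attributes and do not control the scoring weights. In the voting model of arXiv:2612.44401, participants report weights over metrics. Brody (2026) lets two opposed senders choose signal-to-noise ratios. The sensitivity of high-dimensional linear scores to small perturbations is familiar from Goodfellow, Shlens and Szegedy (2015). I know of no earlier bound that relates the equilibrium accuracy of a contested ranking to its number of criteria.

Section 2 sets out the model and Section 3 states the results. Appendix A gives the examples that attain the pure-strategy bounds, Appendix B constructs the mixed equilibria, and Appendix C contains the remaining proofs.

## 2 Model of a multi-criteria labeled market

### 2.1 Supply side

The product of firm $i\in\{1,2\}$ has a quality $\theta_i$ and a vector $x_i$ of scores on $d\ge1$ criteria that consumers do not value. All $2(d+1)$ numbers are independent draws from a distribution $F$ on $[0,\bar\theta]$ with continuous positive density, mean $m$ and variance $\sigma^2$. Both firms know this *profile*. Index them so that $\theta_1\ge\theta_2$, and write
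$$g=\theta_1-\theta_2,\qquad \xi=x_1-x_2,\qquad L=|\xi|,\qquad \gamma=g/L,$$
where $|\cdot|$ is the Euclidean norm. Then $\xi$ is symmetric and independent of $g$. Also $\mathbb E g^2=2\sigma^2$, so $\mathbb Eg\le\sqrt2\sigma$.

Firm $i$ chooses information $\rho_i\in\mathbb R$ and lobbying $\omega_i\in\mathbb R^d$ at cost $\frac\delta2(\rho_i^2+|\omega_i|^2)$, with $\delta>0$. The *precision* is $r=|\rho_1+\rho_2|$, and the irrelevant weights are $w=\omega_1+\omega_2$. Firm 1 is ranked first with probability
$$\Phi(rg+w\cdot\xi).$$
The *ranking technology* $\Phi$ is any continuous distribution function that is symmetric about zero and concave on $[0,\infty)$. Put $A=2\Phi-1$, an odd function.

With $d=0$, normal $\Phi$ gives the noise-based ranking of RRS. Their difference-based ranking has the form $A(z)=\operatorname{clip}(\kappa z)$, where $\kappa>0$ and clip truncates to $[-1,1]$.

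### 2.2 Demand side

Demand is as in RRS. Tastes for quality are uniform on $[0,s]$, consumers tell the products apart only by rank, and prices carry no information.

Let $\Lambda^1,\Lambda^2$ be the expected qualities of the first- and second-ranked products. Let $\Lambda_+$ be the larger of the two, $\Lambda_-$ the smaller, and $t=\Lambda_+-\Lambda_-$. Price competition gives the products with these expected qualities the revenues (RRS, eq. (23))
$$P^1=\frac{4s\Lambda_+^2\,t}{(4\Lambda_+-\Lambda_-)^2},\qquad P^2=\frac{s\Lambda_+\Lambda_-\,t}{(4\Lambda_+-\Lambda_-)^2}.\tag{1}$$
Both are zero if $t=0$. Write $T=P^1+P^2$ and $\Delta=P^1-P^2$.

### 2.3 Timing and information

The profile is drawn, the firms act simultaneously, and the ranking is realized. Consumers observe $r$ and the ranks and form expectations $\Lambda^1(r),\Lambda^2(r)$. Except in Section 3.4, they do not observe $w$.

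An *equilibrium* consists of measurable strategies and expectations such that the firms best respond at almost every profile and the expectations follow Bayes' rule on the path. Throughout, each $\rho_i$ is a deterministic function of the profile. The $\omega_i$ may be randomized independently. The equilibrium is *pure* if they are not.

At a given profile, let $a=\mathbb E\,A(rg+w\cdot\xi)$, so that the better product is ranked first with probability $(1+a)/2$. Bayes' rule gives $\Lambda^1(r)-\Lambda^2(r)=\mathbb E[ga\mid r]$. The *informativeness* of an equilibrium is
$$I=\mathbb E\,\big|\Lambda^1(r)-\Lambda^2(r)\big|\le \mathbb E\big[g|a|\big].\tag{2}$$
A perfect ranking has $I=\mathbb Eg$.

### 2.4 Off-equilibrium path beliefs

Off-path beliefs are unrestricted unless stated otherwise. Two kinds will be used. *Skeptical* consumers believe that $\theta_1=\theta_2$ after any unexpected observation, so both revenues are then zero. Consumers with *prior beliefs* use
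$$\Lambda^{1,2}(r)=m\pm t(r)/2,\qquad t(r)=\mathbb E[gA(rg)],\tag{3}$$
after every $r$. These are the expectations that enter the firms' objectives in RRS.

## 3 Results

### 3.1 Preliminaries

**Lemma 1.**

(a) *If $t>0$, then $T\le\frac53\Delta$, $P^1\le\frac43\Delta$ and $\Delta\ge st/4$.*

(b) *Let $\Lambda_\pm=m\pm t/2$. As functions of $t\in[0,2m]$, the quantities $P^1,P^2,T,\Delta$ are smooth and concave. They vanish at $t=0$, where their slopes are $4s/9$, $s/9$, $5s/9$ and $s/3$. The derivatives of $P^1$, $T$ and $\Delta$ are positive.*

For $b,L>0$ and $h\in\mathbb R$, define the *weight contest* $W(b,h,L)$. Two players choose $\zeta_1,\zeta_2\in\mathbb R$ and receive
$$b^2A(Y)-\zeta_1^2\quad\text{and}\quad -b^2A(Y)-\zeta_2^2,\qquad\text{where } Y=h+L(\zeta_1-\zeta_2).$$
The action $0$ guarantees $-b^2$, so equilibrium strategies have finite second moments. Given a pure or mixed equilibrium, put $H(u)=\mathbb EA(Y+u)$.

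**Lemma 2.** *Fix an equilibrium of the market and a profile with $L>0$ at which both firms best respond. If $\Delta=0$, then $r=0$, $w=0$ and $a=0$.*

*Otherwise, let $b=\sqrt{\Delta/\delta}$ and let $\iota$ be the sign of $\Lambda^1-\Lambda^2$. Then $\omega_1=\iota\zeta_1\xi/L$ and $\omega_2=-\iota\zeta_2\xi/L$, where $(\zeta_1,\zeta_2)$ is an equilibrium of $W(b,\iota rg,L)$. Moreover, $a=\iota H(0)$ and*
$$\tfrac14r^2+\tfrac12(\mathbb E\zeta_1^2+\mathbb E\zeta_2^2)\le\tfrac53b^2.$$

**Lemma 3.** *In every equilibrium of $W(b,h,L)$ the two actions have the same mean $\bar\zeta$, and*
$$\Big|H(u)-H(0)-\frac{2\bar\zeta u}{b^2L}\Big|\le\frac{u^2}{b^2L^2}\qquad\text{for all }u\in\mathbb R.\tag{4}$$

Lemmas 2 and 3 give $r^2/4+\bar\zeta^2\le\frac53b^2$, and hence
$$r|\bar\zeta|\le\tfrac53b^2,\qquad r^2\le\tfrac{20}3b^2.\tag{5}$$

Call a profile *typical* if $|L^2-2\sigma^2d|\le d^{2/3}$. By Hoeffding's inequality, atypical profiles have probability at most $2\exp(-2d^{1/3}/\bar\theta^4)$. Their contribution to (2) is therefore $o(1/d)$. Writing $\mathbb E_\circ$ for the expectation restricted to typical profiles,
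$$\mathbb E_\circ[g\gamma]=\frac{(\sqrt2+o(1))\,\sigma}{\sqrt d},\qquad \mathbb E_\circ[g\gamma^2]=O(1/d),\qquad \mathbb E_\circ\Big[\frac g{L^2}\Big]\le\frac{1+o(1)}{\sqrt2\,\sigma d}.\tag{6}$$
All limits are for $d\to\infty$, and the error terms in (6) depend only on $F$ and $d$.

### 3.2 Pure equilibria

**Proposition 1.**

(a) *In every pure equilibrium, at almost every profile, $w=0$ and*
$$|a|\le\tfrac{10}3\gamma+\tfrac{20}3\gamma^2.\tag{7}$$

(b) *Uniformly over $\Phi$, $s$, $\delta$ and pure equilibria, the better product is ranked first with probability at most $\frac12+(\frac53+o(1))/\sqrt d$, and*
$$I\le\Big(\frac{10\sqrt2}3+o(1)\Big)\frac\sigma{\sqrt d}.$$

(c) *For every $s$ and $\delta$, this bound on $I$ is asymptotically attained with skeptical consumers and difference-based rankings whose slope depends on $d$.*

Intuitively, the better firm's advantage is roughly the slope of $A$ times its head start $rg$. The same slope determines how much both firms lobby. Revenues must pay for both precision and lobbying, which bounds their product as in (5). Cheaper information raises $b$, but $b$ cancels from the resulting bound.

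**Remark 1 (The scalar model).** No comparable bound holds for $d=0$. Let both firms choose $\rho_i=r/2$ for a small $r>0$, let consumers be skeptical, and take $\Phi$ so sharp that $t(r)$ is close to $\mathbb Eg$. Each firm earns at least $P^2-\delta r^2/8>0$, while changing $r$ earns nothing. So for any $s$ and $\delta$, a suitable technology makes the label almost perfect.

The next result concerns the equilibria that RRS study.

**Proposition 2.** *Let consumers have prior beliefs (3), and let $r^*$ be the unique positive solution of $\frac{d}{dr}T(t(r))=\delta r$.*

(a) *At any profile with $L>0$, mutual pure best responses satisfy $w=0$ and $r=r^*$. In particular, they are consistent with the beliefs (3).*

(b) *For every $d\ge1$, a pure equilibrium exists only if $A'(0+)\,r^*\bar\theta\sqrt d\le\sqrt{17/3}$. In that case*
$$I\le\sqrt{\frac{17}3}\;\frac{2\sigma^2}{\bar\theta\sqrt d}.$$

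(c) *For every $s$ and $\delta$, this bound on $I$ is asymptotically attained by difference-based rankings whose slope depends on $d$.*

Part (a) extends the constant-precision law of RRS. The binding deviation in (b) arises when qualities are nearly tied and the irrelevant scores are far apart. A firm then stops lobbying, accepts the second rank, and withdraws 30 percent of aggregate precision. Such profiles are rare, whereas Proposition 1(b) rests on typical ones.

**Remark 2 (Magnitudes).** For uniform $F$, part (b) gives $I<1.2\,\mathbb Eg/\sqrt d$. With fifteen irrelevant criteria, the label reveals less than 31 percent of the quality gap. For $\bar\theta=1$, RRS report $r^*\approx0.474$ in their difference-based example, where $A'(0)=2$, and $r^*\approx1.148$ in their noise-based example, where $A'(0)=\sqrt{2/\pi}$. Both values violate (b) once $d\ge7$.

### 3.3 Randomized lobbying

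For mixed equilibria I assume that the noise is smooth and self-decomposable:

**(S)** $\Phi''$ is bounded and continuous, and the characteristic function $\varphi$ of $\Phi$ satisfies
$$\log\varphi(\lambda)=-\tfrac12v_0\lambda^2-2\int_0^\infty(1-\cos\lambda u)\,n(u)\,\frac{du}u.$$
Here $v_0\ge0$, the function $n\ge0$ is nonincreasing, and the variance $V=v_0+2\int_0^\infty u\,n(u)\,du$ is finite.

Normal noise has $n=0$. Standard logistic noise has $v_0=0$ and $n(u)=1/(e^u-1)$. Rescaling preserves (S).

**Lemma 4.** *Under (S), every equilibrium of $W(b,h,L)$ satisfies*
$$\Big|H(0)-\frac{h\bar\zeta}{b^2L}\Big|\le\frac{h^2+V}{b^2L^2}.\tag{8}$$

The point of (8) is that the noise enters only at second order in $1/(bL)$, however the players randomize. Let $\chi=\delta V/(s\sigma^3)$.

**Proposition 3.** *Assume (S), and allow the firms to randomize over $\omega_i$.*

(a) *There is a $d_0$, depending only on $F$, such that for $d\ge d_0$ every equilibrium has*
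$$I\le(3+4\sqrt\chi)\,\frac\sigma{\sqrt d}.$$

(b) *Fix $\Phi$, $s$ and $\delta$ with $\chi\le1/140$. For all large $d$ there is an equilibrium with constant precision, skeptical consumers and $I\ge\sigma/(7\sqrt d)$.*

Making information cheap or the ranking sharp sends $\chi$ to zero. Neither changes the order $1/\sqrt d$ of the best equilibrium.

### 3.4 Publishing the weights

**Proposition 4.** *Suppose that consumers also observe $w$.*

(a) *Let $A$ be continuously differentiable. Let consumers keep their prior, using $\Lambda^{1,2}=m\pm t(r,w)/2$ with $t(r,w)=\mathbb E[gA(rg+w\cdot\xi)]$. Then every pure equilibrium has $w=0$ and $r=r^*$ almost surely, and*
$$I\le\frac5{\sqrt3}\;\frac{2\sigma^2}{\bar\theta\sqrt d}.$$

(b) *If consumers are skeptical whenever $w\ne0$, every pure equilibrium of the market with $d=0$ remains an equilibrium for every $d$, with $\omega_1=\omega_2=0$.*

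## 4 Concluding remarks

The invariance found by RRS carries over to rankings with many contestable criteria, but the informativeness of the label does not. In the equilibria studied here with unpublished weights, neither better measurement nor cheaper information helps. What helps is a short list of admissible criteria, or published weights together with consumers who reject rankings that use irrelevant ones.

The results have limits. They assume a linear score, irrelevant criteria that are independent of quality, and consumers who identify products only by rank. They do not cover firms that randomize over $\rho_i$, which would give each firm private information about the prizes. I also do not know whether the term in $\chi$ can be removed from Proposition 3(a). The constants in Propositions 3 and 4 are not claimed to be sharp.

## Appendix A: Examples attaining the bounds

Both examples use $A(z)=\operatorname{clip}(\kappa z)$. A firm's own advantage is denoted by $\alpha$, which equals $\kappa rg$ for firm 1 and $-\kappa rg$ for firm 2. Lobbying orthogonal to $\xi$ only adds cost, so such deviations can be ignored.

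### A.1 Skeptical consumers: proof of Proposition 1(c)

Fix $0<k<10/3$. Put $L_d=(2\sigma^2d+d^{2/3})^{1/2}$ and $t=2\sigma^2k/L_d$. Evaluate the prizes at $\Lambda^{1,2}=m\pm t/2$, and set
$$b^2=\Delta/\delta,\qquad r^2=\tfrac{10}3b^2,\qquad\kappa=k/(rL_d).$$
If $L\le L_d$, the firms choose $\rho_1=\rho_2=r/2$ and $\omega_1=-\omega_2=\kappa b^2\xi/2$. Otherwise both choose zero. Consumers expect $m\pm t/2$ after $r$ and equal qualities after any other precision.

Since $|\alpha|\le k\bar\theta/L_d\to0$, we have $a=\kappa rg$ on $\{L\le L_d\}$ for large $d$. The qualities are independent of $L$, so $\mathbb E[ga\mid L\le L_d]=2\sigma^2\kappa r=t$. At precision zero the ranking is a coin toss. Thus Bayes' rule holds, and $I=(k+o(1))\sqrt2\sigma/\sqrt d$.

Suppose $L>L_d$. A firm earns revenue only by supplying all of $r$. This costs $\delta r^2/2=\frac53\Delta>P^1$.

Suppose $L\le L_d$, so that $\kappa^2b^2L^2\le\frac3{10}k^2$. Since $T/\Delta\to5/3$, a firm's payoff is
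$$\frac{T+\alpha\Delta}2-\frac{\delta r^2}8-\frac{\Delta\kappa^2b^2L^2}8\ \ge\ \Delta\Big(\frac5{12}-\frac{3k^2}{80}-o(1)\Big)>0.$$
Changing the precision yields no revenue, and the only other $\rho_i$ that preserves it, $-3r/2$, costs more.

Finally, let a firm change its lobbying so that its untruncated advantage becomes $\alpha+\beta$. Its gain is $\Delta/2$ times
$$\operatorname{clip}(\alpha+\beta)-\alpha-\beta-\frac{\beta^2}{\kappa^2b^2L^2}\ \le\ \max\{0,-\beta-1-\alpha\}-\tfrac3{10}\beta^2.$$
This is nonpositive for large $d$, because $-\beta-\frac3{10}\beta^2\le\frac56$. Letting $k\uparrow10/3$ completes the proof. ∎

### A.2 Prior beliefs: proof of Proposition 2(c)

Fix $0<k<\sqrt{17/3}$ and put $t=2\sigma^2k/(\bar\theta\sqrt d)$. Evaluate the prizes and their derivatives at this $t$, and set
$$e=t\,T'(t),\qquad f=t\,\Delta'(t),\qquad r=\sqrt{e/\delta},\qquad\kappa=k/(r\bar\theta\sqrt d).$$
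By Lemma 1, $0\le f\le\Delta$ and $e/\Delta\to5/3$. For large $d$, both prizes have positive slope at $t$.

For $d>k^2$ we have $|\alpha|\le k/\sqrt d<1$. The function in (3) then satisfies $t(r')\le tr'/r$ for all $r'$, with equality near $r$. Hence $r=r^*$ and $t(r)=t$.

Let the firms choose
$$\rho_i=\frac{e+\alpha(\Delta+f)}{2\delta r},\qquad\omega_1=-\omega_2=\frac{\kappa\Delta}{2\delta}\,\xi.$$
The $\rho_i$ sum to $r$ and are positive for large $d$.

Consider a deviation that produces precision $r(1+v)$, with $v\ge-1$, and adds $rz$ to the firm's lobbying in its favorable direction. Because the rival's $\rho_j$ is positive, the cheapest way to produce this precision is $\rho_i+rv$. The firm's advantage becomes $\alpha+\beta'$, where
$$\beta=\alpha v+\kappa rLz,\qquad\beta'=\operatorname{clip}(\alpha+\beta)-\alpha.$$
Bounding each prize by its tangent at $t$ shows that twice the new revenue is at most $T+ev+(\alpha+\beta')(\Delta+fv)$. Twice the cost rises by $ev+\alpha fv+\Delta\beta+e(v^2+z^2)$. The gain $G$ therefore satisfies
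$$2G\le\Delta(\beta'-\beta)+fv\beta'-e(v^2+z^2).$$

Since $L\le\bar\theta\sqrt d$, we have $|\beta|\le k(|v|/\sqrt d+|z|)$. It follows that $v^2+\beta^2/k^2\le(1+2/\sqrt d)(v^2+z^2)$. Put $K=e/(\Delta(1+2/\sqrt d))$, which tends to $5/3$. Using $|v\beta'|-Kv^2\le\beta'^2/(4K)$,
$$\frac{2G}\Delta\le\beta'-\beta+\frac{\beta'^2}{4K}-\frac{K\beta^2}{k^2}.$$

If $\alpha+\beta\ge-1$, then $\beta'\le\beta$ and $|\beta'|\le|\beta|$. The right side is nonpositive once $k\le2K$, which holds for large $d$.

If $\alpha+\beta<-1$, then $\beta'=-(1+\alpha)$. Maximizing over $\beta$ bounds the right side by
$$\frac{k^2+(1+\alpha)^2-4K(1+\alpha)}{4K}.$$
The numerator tends to $k^2-17/3<0$, uniformly over profiles.

So for large $d$ the strategies are best responses at every profile, and $I=t$. Letting $k\uparrow\sqrt{17/3}$ completes the proof. ∎

## Appendix B: Equilibrium existence

This appendix proves Proposition 3(b). Put $t_-=\sigma/(7\sqrt d)$ and $t_+=3\sigma/\sqrt d$. For $t\in[t_-,t_+]$, evaluate the prizes at $m\pm t/2$, and set $b^2=\Delta/\delta$ and $r=\sqrt2\,b$.

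**Step 1: the weight contests.** In $W(b,rg,L)$, the action $0$ strictly dominates every action outside $[0,\sqrt2b]$. We may therefore use one compact action interval for all $t\in[t_-,t_+]$.

Continuous games with compact metric action spaces have mixed equilibria (Glicksberg, 1952). By continuity, the equilibrium correspondence has a closed graph in $(t,g,L)$. At $L=0$ both players choose zero.

Let $\Psi(t)$ be the set of values of $\mathbb E[gH(0)]$ obtained by measurably selecting an equilibrium value of $H(0)$ at each profile. I use the following result of Aumann (1965, 1976). Suppose a uniformly bounded real correspondence has nonempty values and a closed graph in a parameter and the state. Then its integral against an atomless probability measure is a nonempty compact interval, with a closed graph in the parameter. This applies to $\Psi$.

**Step 2: lobbying is substantial.** Let $\varepsilon\sim\Phi$ be independent of $Y$, and take $u=bL/2$. Since $\zeta_i\ge0$, Markov's inequality gives
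$$H(u)-H(-u)=2\Pr(|\varepsilon-Y|\le u)\ge2-\frac{4(\sqrt V+r\bar\theta)}{bL}-\frac{8\bar\zeta}b.$$
By (4), the left side is at most $2\bar\zeta/b+1/2$.

On typical profiles $L\to\infty$. Also $bL\to\infty$, because $b^2\ge st_-/(4\delta)$. Hence $10\bar\zeta/b\ge3/2-o(1)$. For large $d$, every equilibrium at every typical profile therefore has
$$b/7\le\bar\zeta\le\sqrt2\,b.$$

**Step 3: a fixed point.** By (8) and $\Delta\ge st/4$, the value $H(0)$ lies within $2\gamma^2+4\delta V/(stL^2)$ of the interval $[\sqrt2\gamma/7,\,2\gamma]$. By (6) and $\chi\le1/140$, for large $d$,
$$\min\Psi(t_-)\ge\Big(\frac27-14\sqrt2\chi-o(1)\Big)\frac\sigma{\sqrt d}>t_-,$$
$$\max\Psi(t_+)\le\Big(2\sqrt2+\frac{2\sqrt2\chi}3+o(1)\Big)\frac\sigma{\sqrt d}<t_+.$$
The sets $\{t:\max\Psi(t)\ge t\}$ and $\{t:\min\Psi(t)\le t\}$ are closed and nonempty, and they cover $[t_-,t_+]$. They therefore intersect. At a common point, $t\in\Psi(t)$.

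**Step 4: the equilibrium.** Fix this $t$ and a selection of values $H(0)$ that yields it. At each profile, the equilibria with the selected value form a nonempty compact set, and this set depends measurably on the profile. The selection theorem of Kuratowski and Ryll-Nardzewski (1965) provides a measurable choice among them.

Let the firms lobby according to this choice and set $\rho_i=r/2$. Let consumers expect $m\pm t/2$ after $r$ and be skeptical otherwise. Bayes' rule holds by the choice of $t$, and no deviation that preserves $r$ is profitable.

A firm could stop lobbying, so its payoff is at least $P^2-\delta r^2/8=P^2-\Delta/4$. This is positive for large $d$, since $P^2/\Delta\to1/3$. Deviations that change $r$ yield no revenue. The strategies thus form an equilibrium with $I=t\ge t_-$. ∎

## Appendix C: Proofs

**Proof of Lemma 1.** By (1), $P^1\ge4P^2$ and $\Delta=s\Lambda_+t/(4\Lambda_+-\Lambda_-)$. This gives (a). For (b), put $y=3+5t/(2m)\in[3,8]$ and $c=2ms/125$. Then
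$$P^1=4c\Big(y+1-\frac8y-\frac{12}{y^2}\Big),\qquad P^2=c\Big(9-y-\frac2y-\frac{48}{y^2}\Big),$$
$$T=c\Big(3y+13-\frac{34}y-\frac{96}{y^2}\Big),\qquad\Delta=5c\Big(y-1-\frac6y\Big).$$
All claims follow by differentiation. ∎

**Proof of Lemma 2.** Spending nothing guarantees a nonnegative payoff. If $\Delta=0$, revenues are zero, so neither firm spends anything.

Otherwise the expected revenues are $T/2\pm\iota\Delta A(rg+w\cdot\xi)/2$. Consumers do not observe $w$, so changing $\omega_i$ leaves $T$, $\Delta$ and $\iota$ unchanged. Components of $\omega_i$ orthogonal to $\xi$ only add cost, so they vanish almost surely. Dividing payoffs by $\delta/2$ and dropping constants gives $W(b,\iota rg,L)$.

The two payoffs are nonnegative, so total expected cost is at most $T\le\frac53\delta b^2$. Together with $\rho_1^2+\rho_2^2\ge r^2/2$, this gives the last claim. ∎

**Proof of Lemma 3.** Player 1 can add $u/L$ to its action, and player 2 can subtract $u/L$ from its action. Either change replaces $Y$ by $Y+u$. Neither is profitable, so
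$$\frac{2u\,\mathbb E\zeta_2}L-\frac{u^2}{L^2}\ \le\ b^2\big(H(u)-H(0)\big)\ \le\ \frac{2u\,\mathbb E\zeta_1}L+\frac{u^2}{L^2}.$$
Letting $u\to0$ from both sides gives $\mathbb E\zeta_1=\mathbb E\zeta_2$, and (4) follows. ∎

**Proof of Proposition 1(a), (b).** Lemma 2 settles the case $\Delta=0$. Otherwise, Lemma 3 shows that pure actions satisfy $\zeta_1=\zeta_2$. Hence $w=0$ and $H(u)=A(h+u)$, with $|h|=rg$. Taking $u=-h$ in (4) gives
$$|a|\le\frac{2r|\bar\zeta|}{b^2}\gamma+\frac{r^2}{b^2}\gamma^2.$$
Now (5) yields (7).

The bound on $I$ follows from (2), (6) and (7). The probability of a correct ranking is $\frac12+\frac12\mathbb Ea$. Its bound follows in the same way, since $\mathbb E_\circ\gamma\le(1+o(1))/\sqrt d$ and $\mathbb E_\circ\gamma^2=O(1/d)$. ∎

**Proof of Proposition 2(a), (b).** The function $t(r)$ is concave and nondecreasing, vanishes at zero, and is positive for $r>0$. It is differentiable for $r>0$ by dominated convergence, because $g$ has a density and $gA'(rg)\le A(rg)/r$ by concavity. By Lemma 1, $T(t(r))$ has the same properties. Hence $r^*$ exists and is unique, and concavity gives
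$$\delta r^{*2}\le T(t(r^*)).\tag{9}$$

(a) If $r=0$, neither firm spends anything. A firm could then earn at least $P^2(t(\rho))-\delta\rho^2/2$, which is positive for small $\rho>0$. So $r>0$. Changing both signs if necessary, assume $\rho_1+\rho_2=r$.

The proofs of Lemmas 2 and 3 use only mutual best responses, and they give $w=0$. By (4), $A$ is differentiable at $rg$ and $\zeta_1=\zeta_2=b^2LA'(rg)/2$. The first-order conditions for $\rho_1$ and $\rho_2$ are
$$2\delta\rho_{1,2}=\frac d{dr}T(t(r))\pm\frac d{dr}\big[A(rg)\Delta(t(r))\big].\tag{10}$$
As in RRS, their sum gives $r=r^*$.

(b) Since $F$ has full support, there is a sequence of profiles at which both firms best respond, with $g\to0$ and $L\to\bar\theta\sqrt d$. Along it $A(rg)\to0$ and $gA'(rg)\to0$, so (10) gives $\rho_i\to r/2$. Also $A'(rg)\to A'(0+)$.

Put $k=A'(0+)r\bar\theta\sqrt d$, which may be infinite for now. Put $X=r^2/b^2$ and $\tau=T/\Delta$. Firm 1's payoff, divided by $\Delta$, tends to
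$$\frac\tau2-\frac X8-\frac{k^2}{8X}.$$

Suppose instead that firm 1 chooses $\omega_1=0$ and $\rho_1=0.7r-\rho_2$. Its cost, divided by $\Delta$, tends to $X/50$. Concavity gives $0.7\,t(r)\le t(0.7r)\le t(r)$. By concavity of $P^2$, its revenue is therefore at least $0.7P^2(t(r))=0.35(\tau-1)\Delta$.

This deviation is not profitable, so
$$k^2\le X(1.2\tau+2.8-0.84X).$$
By (9) and Lemma 1, $X\le\tau\le5/3$. The right side increases in $\tau$ and is thus at most $X(4.8-0.84X)$. That expression increases on $[0,5/3]$ and equals $17/3$ at the endpoint.

Finally, $A(rg)\le A'(0+)rg$ gives $I=t(r)\le2\sigma^2k/(\bar\theta\sqrt d)$. ∎

**Proof of Lemma 4.** Put $\eta=h/L$ and $D=\mathbb E\zeta_1^2-\mathbb E\zeta_2^2$.

*Imitation.* Player 2 can play an independent copy of $\zeta_1+\eta$, and player 1 can play an independent copy of $\zeta_2-\eta$. Either deviation makes $Y$ symmetric, so that $\mathbb EA(Y)=0$. Neither is profitable, and therefore
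$$\big|b^2H(0)-D-2\eta\bar\zeta\big|\le\eta^2.\tag{11}$$

*Rescaling.* Player $i$ can multiply its action by a constant. The derivative $A'$ is bounded and continuous, so the first-order condition at the constant $1$ is
$$2\,\mathbb E\zeta_i^2=b^2L\,\mathbb E[\zeta_iA'(Y)].$$
By (4), $\mathbb EA'(Y)=H'(0)=2\bar\zeta/(b^2L)$. Subtracting the two first-order conditions gives
$$D=\tfrac12b^2\,\mathbb E[(Y-h)A'(Y)]=\tfrac12b^2\,\mathbb E[YA'(Y)]-\eta\bar\zeta.\tag{12}$$

*The noise.* Let $J_u$ be the symmetric triangular probability distribution on $[-u,u]$, and let $J_0$ be the unit mass at zero. Its Fourier transform is $\hat J_u(\lambda)=2(1-\cos\lambda u)/(\lambda u)^2$, with $\hat J_0=1$.

Let $\nu$ be the measure on $[0,\infty)$ that has mass $v_0$ at zero and equals $u^2(-dn(u))$ on $(0,\infty)$. Its total mass is $V$. Differentiating the formula in (S) and integrating by parts gives
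$$\varphi'(\lambda)=-\lambda\varphi(\lambda)\int\hat J_u(\lambda)\,d\nu(u).$$
The function $zA'(z)$ is integrable. So is $A''$, because $A'$ is unimodal. Their Fourier transforms are $2i\varphi'(\lambda)$ and $2i\lambda\varphi(\lambda)$. Uniqueness of Fourier transforms and continuity yield
$$zA'(z)=-\int(A''*J_u)(z)\,d\nu(u)\qquad\text{for all }z.$$

For $u>0$, we have $(A''*J_u)(z)=[A(z+u)+A(z-u)-2A(z)]/u^2$. Applying (4) at $u$ and $-u$,
$$\big|\mathbb E(A''*J_u)(Y)\big|=\frac{|H(u)+H(-u)-2H(0)|}{u^2}\le\frac2{b^2L^2}.$$
By dominated convergence the bound also holds at $u=0$. Hence $|\mathbb E[YA'(Y)]|\le2V/(b^2L^2)$. Combining this with (11) and (12) gives (8). ∎

**Proof of Proposition 3(a).** Let $t=|\Lambda^1(r)-\Lambda^2(r)|$. At almost every profile with $t>0$, Lemmas 1, 2 and 4 and inequality (5) give
$$|a|\le\frac53\gamma+\frac{20}3\gamma^2+\frac{4\delta V}{stL^2}.$$
Fix $t_0>0$. The event $\{t>t_0\}$ is determined by $r$, and $t=|\mathbb E[ga\mid r]|$. Using (6),
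$$I\le t_0+\mathbb E\big[g|a|\,\mathbf 1\{t>t_0\}\big]\le t_0+(1+o(1))\Big(\frac{5\sqrt2}3\frac\sigma{\sqrt d}+\frac{2\sqrt2\,\chi\sigma^2}{t_0d}\Big).$$
The error term depends only on $F$ and $d$. Choose $t_0=2^{3/4}\sigma\sqrt{\chi/d}$. The claim follows because $5\sqrt2/3<3$ and $2^{7/4}<4$. ∎

**Proof of Proposition 4.** (a) Since $t(0,w)=0$, the argument of Proposition 2(a) rules out $r=0$. Adding the firms' first-order conditions for $\omega_i$ gives $\delta w=T'(t)\nabla_wt(r,w)$.

Let $(\tilde g,\tilde\xi)$ be an independent draw of $(g,\xi)$, and put $N=w\cdot\tilde\xi$. This variable is symmetric and independent of $\tilde g$, so
$$\delta|w|^2=T'(t)\,\mathbb E\big[\tilde gNA'(r\tilde g+N)\big]=\tfrac12T'(t)\,\mathbb E\Big[\tilde g|N|\big(A'(r\tilde g+|N|)-A'(r\tilde g-|N|)\big)\Big].$$
The right side is nonpositive, because $A'$ is even and nonincreasing on $[0,\infty)$. Thus $w=0$. Adding the conditions for $\rho_i$ then gives $r=r^*$.

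Since $\nabla_wt(r,0)=0$, the individual conditions give $|\omega_i|=b^2LA'(rg)/2$, with $b^2=\Delta/\delta$. Total cost cannot exceed $T$. Along profiles with $g\to0$ and $L\to\bar\theta\sqrt d$, and in the notation of the proof of Proposition 2(b), this yields $X+k^2/X\le4\tau$.

Because $X\le\tau\le5/3$, we obtain $k^2\le3\tau^2\le25/3$. The bound on $I$ follows as before.

(b) A deviation with $\omega_i\ne0$ makes $w\ne0$ and earns no revenue. Every other deviation is already available when $d=0$. ∎
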